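# A Sharp Error Floor for Analysis Based Sparse Recovery in Random Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract**

Analysis based approaches stably recover signals whose analysis coefficients are sparse. This paper asks whether some choice of analysis operator lets them recover sparse combinations of frame vectors. We consider a random tight frame of $d=O(n)$ vectors in $\mathbb R^n$, random $k$-sparse signals, and $m$ Gaussian measurements with $k\log(ed/k)\ll m\ll n$. The analysis operator may be any injective matrix, of any size, that depends on the frame but not on the sensing matrix. We prove that the smallest possible relative mean squared error is $1-n/d+o(1)$, which is the error obtained by discarding all but $n$ frame vectors. More generally, the optimum is $1-p/d+o(1)$ over programs in $p\le d$ variables whose penalty is a coercive sum of even functions of linear forms, with growth between a fixed positive power and a square. The lower bound extends to arbitrary convex growth if the number $N$ of terms satisfies $m\log N\ll n$. For deterministic tight frames in general position with $d\ge2n$, we also show that every $\ell_1$-analysis operator fails to recover some $O(\log d)$-sparse signal exactly, with high probability, even from $n-1$ Gaussian measurements.

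**Index Terms**

Compressed sensing, analysis based approaches, tight frame, lower bounds, Lewis position.

## I. Introduction

A basic task in compressed sensing is to estimate $x\in\mathbb R^n$ from

$$y=Ax+e,\tag{1}$$

where $A\in\mathbb R^{m\times n}$, $m\ll n$, and $e$ is noise. Many signals are described by a tight frame, that is, a matrix $D\in\mathbb R^{n\times d}$ with $DD^\top=I_n$. Two widely used estimators are

$$\min_{\tilde x}\ \lambda\|\Omega\tilde x\|_1+\tfrac12\|A\tilde x-y\|_2^2,\tag{2}$$

$$\min_{\tilde x,z}\ \lambda\|z\|_1+\tfrac12\|A\tilde x-y\|_2^2+\tfrac\rho2\|z-\Omega\tilde x\|_2^2,\tag{3}$$

usually with the analysis operator $\Omega=D^\top$.

Following [2]–[5], Ge, Wen, Chen, Weng and Lai [1] studied (2), (3) and a third approach for sparse noise. They assumed the restricted isometry property adapted to $D$ (D-RIP) with $\delta_{tk}<\sqrt{(t-1)/(t+8)}$, together with $\|D^\top A^\top e\|_\infty\le\lambda/2$. For (2) they obtained

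$$\|\hat x-x\|_2\le C\sqrt k\,\lambda+C'\,\|(D^\top x)_{-\max(k)}\|_1/\sqrt k ,\tag{4}$$

where the subscript removes the $k$ largest entries.

The last term of (4) measures the sparsity of $D^\top x$. The signals that motivate the theory, however, have the form $x=Dv$ with $v$ sparse. These two notions can be far apart, as was pointed out in [2] for a union of two bases.

It is natural to look for a better operator $\Omega$. One may change the dual frame [8], learn a highly redundant operator [9], or learn the scalar nonlinearities as well [10]. This paper determines how much any such fixed choice can achieve for a random frame.

The closest earlier results are the following.

- Elad, Milanfar and Rubinstein [6] showed that a synthesis prior need not be equivalent to any analysis prior. This does not exclude an inequivalent analysis prior that recovers the same signals.
- Sampling rates for a given analysis operator or dictionary are studied in [11], [12], and lower bounds for combinations of given norms in [15].
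- Kelner, Koehler, Meka and Rohatgi [13], [14] constructed special ill-conditioned designs on which no preconditioned Lasso achieves exact recovery from few samples.

We are not aware of an earlier result that identifies the optimal error over all analysis operators.

Our setting is as follows.

**Definition 1.** *A random tight frame is either the first $n$ rows of a Haar matrix in $SO(d)$ or, when $n$ divides $d$, the matrix $\sqrt{n/d}\,[U_1,\dots,U_{d/n}]$ with independent Haar matrices $U_i\in SO(n)$.*

The signal is

$$x=\sqrt{d/n}\,Dv,\tag{5}$$

where the support of $v$ is a uniformly random $k$-set and $v$ is uniform on the unit sphere of that support. The matrix $A$ has independent $N(0,1/m)$ entries, and $D,v,A$ are independent. In statements about recovery, $\mathbb E$ denotes expectation with $D$ fixed. Since $\mathbb E vv^\top=I_d/d$, we have $\mathbb E\|x\|_2^2=1$, so all errors below are relative errors.

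**Definition 2.** *Fix $0<q\le1$. A ridge program in $p$ variables is a pair $(B,R)$ with $B\in\mathbb R^{n\times p}$ and*

$$R(w)=\sum_{j=1}^N\psi_j(\langle\omega_j,w\rangle),\qquad w\in\mathbb R^p .$$

*Here the nonzero vectors $\omega_j$ span $\mathbb R^p$. Each $\psi_j$ is even and continuous, vanishes at $0$, and is positive and $C^1$ on $(0,\infty)$. The program has*

- *type I if $q\le t\psi_j'(t)/\psi_j(t)\le2$ for all $j$ and all $t>0$;*
- *type II if every $\psi_j$ is convex.*

The associated estimate is $\hat x=B\hat w$, where, for example,

$$\hat w\in\arg\min_w\ \lambda R(w)+\tfrac12\|ABw-y\|_2^2 .\tag{6}$$

Analysis approaches have $p=n$ and $B=I_n$. The synthesis approach has $p=d$ and $B=D$.

The contributions of this paper are three theorems.

- For a random tight frame with $d=O(n)$ and $k,m\ll n$, every type I program chosen independently of $A$ has error at least $1-p/d-o(1)$, however many terms it has. The same holds for type II if $m\log N\ll n$ (Theorem 1).
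- When $m\gg k\log(ed/k)$, this error is attained by keeping $p$ frame vectors and running the Lasso (Theorem 2). Thus the number of variables, and not the number of analysis filters, determines what can be recovered. For a union of two random bases, the best analysis operator loses half of the signal energy.
- For every sufficiently redundant tight frame in general position, and $k$ at least of order $\log d$, no $\ell_1$-analysis operator recovers all $k$-sparse signals exactly from $n-1$ Gaussian measurements (Theorem 3).

The proof of Theorem 1 uses the maximal-determinant position of Lewis [16]; see [17] for versions with general loss functions. Sampling rows in this position is also classical [18]. The final counting step is in the spirit of Kashin [19] and Valiant [20]. The new point is that the outputs of any ridge program, arranged as a matrix, have a row space close to one of very few $p$-dimensional spaces, up to a term of small rank.

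*Notation:* $\|M\|$ and $\|M\|_F$ are the operator and Frobenius norms, $s_h(M)$ is the $h$-th largest singular value, and $M_i$ is the $i$-th column. For $T\subset\mathbb R^n$ and a standard Gaussian vector $g$, put $\operatorname{rad}(T)=\sup_{z\in T}\|z\|_2$ and $\operatorname{gw}(T)=\mathbb E\sup_{z\in T}\langle g,z\rangle$.

Section II collects the lemmas. Section III states the main results, Section IV proves them, and Section V concludes.

## II. Technical lemmas

We begin with two known facts.

**Lemma 1.** *There are absolute constants $C_0,c_0>0$ such that the following hold for all $t>0$.*

*(a) If $D$ is a random tight frame and $M$ is a fixed matrix with $d$ rows, then*

$$\mathbb P\Big\{\big|\|DM\|_F-\sqrt{n/d}\,\|M\|_F\big|>t\|M\|\Big\}\le C_0e^{-c_0nt^2}.$$

*(b) If $T\subset\mathbb R^n$ is compact and convex, then with probability at least $1-2e^{-t^2}$ the set $AT$ contains every $y'\in\mathbb R^m$ with*

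$$\sqrt m\,\|y'\|_2\le\operatorname{gw}(T)-C_0(\sqrt m+t)\operatorname{rad}(T).$$

Part (a) follows from concentration on products of special orthogonal groups [21, Theorem 5.17]. Indeed, $\|DM\|_F$ is $\|M\|$-Lipschitz in the Haar matrices, and $D^\top D$ has mean $(n/d)I_d$. Part (b) is the Dvoretzky–Milman theorem [22, Section 11.3] combined with Gaussian concentration.

**Lemma 2.** *For $q,\kappa>0$ there is $\theta>0$ such that, for every $\ell$, at most $e^{\kappa\ell}$ vectors $J\in\mathbb Z^\ell$ satisfy $\sum_i|J_i|^q\le\theta\ell$.*

*Proof.* For $s>0$, the number of such vectors is at most $e^{s\theta\ell}\big(\sum_{z\in\mathbb Z}e^{-s|z|^q}\big)^\ell$. Choose $s$ so that the series is at most $e^{\kappa/2}$, and put $\theta=\kappa/(2s)$. □

For the next two lemmas, fix a ridge program of either type, a number $\sigma>0$, and an integer $h$ with $32\le h\le\operatorname{rank}B$. For a positive semidefinite $p\times p$ matrix $\Sigma$, let

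$$F(\Sigma)=\sum_j\psi_j\big(\|\Sigma^{1/2}\omega_j\|_2\big).$$

This function is continuous, vanishes only at $0$, and has compact sublevel sets. We may therefore define

$$\tau=\min\{F(\Sigma):s_h(B\Sigma^{1/2})\ge\sigma\}>0,\qquad\mathcal K=\{Bw:R(w)\le3\tau\}.\tag{7}$$

Put $\Lambda=1$ for type I and $\Lambda=\sqrt{2\log(8N)}$ for type II.

The first lemma shows that $\mathcal K$ is wide enough to fit any measurement vector of moderate size.

**Lemma 3.** *The set $\mathcal K$ contains a compact convex set $T$ with*

$$\operatorname{gw}(T)\ge\frac{\sigma h}{8\Lambda},\qquad\operatorname{rad}(T)\le\frac{2\sigma\sqrt h}{\Lambda}.$$

*Proof.* See Appendix A. □

The second shows that $\mathcal K$ is nevertheless thin. Let $p\le d$ and $L=\lceil12p^2/h\rceil$. For each $J\in\mathbb Z^{L\times d}$, fix a rank-$p$ orthogonal projection $P_J$ on $\mathbb R^d$ that minimizes $\|J(I-P_J)\|_F$. These projections do not depend on the program.

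**Lemma 4.** *Let $\beta\ge2$, and let all columns of $Z\in\mathbb R^{n\times d}$ lie in $\mathcal K$. Then there is $J\in\mathbb Z^{L\times d}$ with*

$$\sum_{l,i}|J_{li}|^q\le\frac{36}{q\beta^q}\,Ld\tag{8}$$

*such that $Z(I-P_J)=Z'+Z''$, where $\|Z'\|_F^2\le8\sigma^2\beta^2pd$ and $\operatorname{rank}Z''\le2h$.*

*Proof.* See Appendix B. □

## III. Main results

### A. The error floor

We use only two properties of an estimator. Given $K\ge1$, call a random vector $\hat w$ *admissible* for $(B,R)$ if

$$R(\hat w/K)\le R(w)\ \text{ whenever }ABw=AB\hat w,\qquad\text{and}\qquad\mathbb E\|AB\hat w\|_2^2\le K.\tag{9}$$

**Theorem 1.** *For $\gamma,K\ge1$, $0<q\le1$ and $0<\varepsilon<1$, there is $c>0$ with the following property. Let $n\le d\le\gamma n$, $1\le p\le d$ and $1\le k,m\le cn$. With probability at least $1-e^{-cn^2}$, a random tight frame $D$ is such that*

$$\mathbb E\|B\hat w-x\|_2^2\ge1-\frac pd-\varepsilon\tag{10}$$

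*for every ridge program $(B,R)$ in $p$ variables that has type I, or has type II and satisfies $m\log(8N)\le cn$, and for every admissible $\hat w$. The program may depend on $D$, $k$ and $m$, but not on $A$ or $v$.*

*Proof.* See Section IV-A. □

Every minimizer of (6) satisfies the first condition in (9). Comparison with $w=0$ gives $\|AB\hat w\|_2\le2\|y\|_2$. Hence it is admissible with $K=16$ whenever $\mathbb E\|e\|_2^2\le1$. This remains true if $\lambda$ is chosen by an oracle that knows $A$ and $x$. In particular, Theorem 1 covers the following methods.

- Approach (2) with any injective $\Omega$, and its $\ell_s$ versions for $q\le s\le2$.
- Approach (3) with any injective $\Omega$ and any ratio $\lambda/\rho$ fixed in advance. Eliminating $z$ leaves Huber functions, which have type I, so $p=n$.
- The third approach of [1], whenever its signal estimate satisfies $\mathbb E\|A\hat x\|_2^2\le K$.
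- Group norms $\sum_j\|\Omega_jw\|_2$. A Euclidean norm is within a factor $2$ of a finite sum of absolute values of linear forms.
- Polyhedral norms $\|\Omega w\|_\infty$ with $N$ rows, when $m\log(8N)\le cn$. Take $\psi_j(t)=|t|^Q$ with $Q=\log_2(2N)$.

Some restriction on $N$ is necessary for type II. The $\ell_1$-synthesis norm is a polyhedral norm on $\mathbb R^n$ with at most $4^d$ facets, and it achieves small error by Theorem 2 below with $p=d$.

### B. Sharpness of the floor

**Theorem 2.** *For $\gamma\ge1$ and $0<\varepsilon<1$ there are $C,\delta>0$ with the following property. Let $n\le d\le\gamma n$, $1\le p\le d$, $e=0$ and $Ck\log(ed/k)\le m\le n$. Let $B$ consist of the $p$ longest columns of $\sqrt{d/n}\,D$, with ties broken by index. With probability at least $1-e^{-m/C}$ over the random tight frame $D$, every solution of (6) with $R=\|\cdot\|_1$ and $\lambda=2\delta/\sqrt k$ satisfies*

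$$\mathbb E\|B\hat w-x\|_2^2\le1-\frac pd+\varepsilon .$$

*Proof.* See Section IV-B. □

For $p=d$ this is the familiar success of the synthesis approach [7]. For $p=n$, the matrix $B$ is almost surely invertible, and the estimator is (2) with $\Omega=B^{-1}$. The two theorems therefore give the following.

**Corollary 1.** *Let $e=0$ and $n\to\infty$ with $d/n\to\gamma\in[1,\infty)$, $k\log(ed/k)=o(m)$ and $m=o(n)$. For a random tight frame, the infimum of $\mathbb E\|\hat x-x\|_2^2$ over all injective $\Omega=\Omega(D)$ and all $\lambda>0$ in (2) converges in probability to $1-1/\gamma$.*

In this regime $A$ satisfies the D-RIP condition of [1] with high probability. There is no conflict with (4), whose last term is simply not small for these signals. For $\gamma>1$, Corollary 1 shows that no change of analysis operator removes the resulting error.

### C. Exact recovery in deterministic frames

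A frame is in *general position* if every $n$ of its columns are linearly independent.

**Theorem 3.** *Let $D$ be any tight frame in general position, let $\Omega\neq0$ be any fixed matrix with $n$ columns, and let $1\le m\le n-1$. There is a signal $x=Dv$ with $\|v\|_0\le k$ such that, for Gaussian $A$,*

$$\mathbb P\big\{x\text{ minimizes }\|\Omega\tilde x\|_1\text{ subject to }A\tilde x=Ax\big\}\le2d\sqrt n\,(n/d)^{k-1}.$$

*Proof.* See Section IV-C. □

For $d\ge2n$, the right-hand side is small once $k$ exceeds a constant multiple of $\log d$. The theorem applies to the real oversampled Fourier frame with $n$ odd, because a nonzero trigonometric polynomial of degree at most $(n-1)/2$ has at most $n-1$ zeros in a period.

## IV. Proofs

### A. Proof of Theorem 1

*Parameters.* Put $\eta=\varepsilon/(13\gamma)$ and $h=\lceil\eta n\rceil$. Since $1\le m\le cn$, taking $c$ small makes $n$ as large as we need. We may thus assume $32\le h\le2\eta n$ and $k\le\eta n$.

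With $L$ as in Lemma 4, we have $Ld\le13\gamma^3n^2/\eta$. By Lemma 2, there is $\beta=\beta(\gamma,q,\varepsilon)\ge2$ such that the set $\mathcal J$ of integer matrices satisfying (8) has at most $e^{c_0\eta^2n^2/2}$ elements. Put

$$\sigma=\frac{\eta}{K\beta\sqrt{8\gamma n}}.\tag{11}$$

*Step 1: an event that does not depend on the program.* Call an orthogonal $d\times d$ matrix $O$ *good* for $D$ if

$$\|DOP_J\|_F\le\sqrt{np/d}+\eta\sqrt n\qquad\text{for all }J\in\mathcal J.\tag{12}$$

By Lemma 1(a) and a union bound, a fixed $O$ fails to be good with probability at most $C_0e^{-c_0\eta^2n^2/2}$.

Now construct a random $O$, independent of $D$. Take a block diagonal matrix with $\lfloor d/k\rfloor$ independent Haar orthogonal $k\times k$ blocks, followed by an identity block, and permute its rows uniformly at random. Each of the first $k\lfloor d/k\rfloor$ columns of $O$ has the distribution of $v$.

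By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-cn^2}$ the frame $D$ satisfies

$$\mathbb P_O\{O\text{ is good for }D\}\ge1-\eta.\tag{13}$$

Fix such a frame and any program allowed in the theorem. If $\operatorname{rank}B\ge h$, let $\mathcal S=K\mathcal K$, with $\mathcal K$ defined by (7) and (11). Otherwise let $\mathcal S$ be the range of $B$. In both cases $\mathcal S$ is closed and contains $0$.

*Step 2: the signal is far from $\mathcal S$.* Let $O$ be good and put $X=\sqrt{d/n}\,DO$. Then $\|X\|_F^2=d$ and $\|X\|^2=d/n$. We claim that every $Z$ with columns in $\mathcal S$ satisfies

$$\|X-Z\|_F^2\ge d-p-9\eta d.\tag{14}$$

If $\operatorname{rank}B<h$, then $\|X-Z\|_F^2\ge d-hd/n$, which suffices.

Otherwise apply Lemma 4 to $Z/K$. By (11), there is $J\in\mathcal J$ such that

$$Z(I-P_J)=Z'+Z'',\qquad\|Z'\|_F\le\eta\sqrt d,\qquad\operatorname{rank}Z''\le2h .$$

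Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $Z''$. Then

$$\|X-Z\|_F\ge\|\Pi X(I-P_J)\|_F-\eta\sqrt d.\tag{15}$$

By (12), $\|XP_J\|_F^2\le(\sqrt p+\eta\sqrt d)^2\le p+3\eta d$. Since $I-\Pi$ has rank at most $2h$,

$$\|\Pi X(I-P_J)\|_F^2\ge d-\|XP_J\|_F^2-2h\,\frac dn\ge d-p-7\eta d.\tag{16}$$

The left-hand side of (16) is at most $d$, so (15) and (16) imply (14).

Take $Z_i$ to be a point of $\mathcal S$ nearest to $X_i$, divide (14) by $d$, and average over $O$ using (13). This gives

$$\mathbb E_O\,\frac1d\sum_{i=1}^d\operatorname{dist}(X_i,\mathcal S)^2\ge1-\frac pd-10\eta .$$

All but fewer than $k$ of the columns $X_i$ have the distribution of $x$. The remaining columns have squared norm at most $d/n$, so they contribute at most $k/n\le\eta$. Hence

$$\mathbb E\operatorname{dist}(x,\mathcal S)^2\ge1-\frac pd-11\eta.\tag{17}$$

*Step 3: the estimate lies in $\mathcal S$.* We claim that

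$$\mathbb P\{B\hat w\notin\mathcal S\}\le2\eta.\tag{18}$$

This is trivial if $\operatorname{rank}B<h$. Otherwise take $T$ from Lemma 3, which does not depend on $A$, and apply Lemma 1(b) with $t^2=\log(2/\eta)$. For small $c$ we have $2C_0(\sqrt m+t)\le\sqrt h/16$. Therefore, with probability at least $1-\eta$, the set $AT$ contains the centered ball of radius

$$r=\frac{\sigma h}{16\Lambda\sqrt m}.$$

By (11),

$$r^2\ge\frac{\eta^4}{2048K^2\beta^2\gamma}\cdot\frac{n}{\Lambda^2m}.$$

Our hypotheses give $\Lambda^2m\le2cn$, so $r^2\ge K/\eta$ for small $c$. By (9) and Markov's inequality, $\|AB\hat w\|_2\le r$ with probability at least $1-\eta$.

On the intersection of these two events, $AB\hat w\in AT\subset A\mathcal K$. Thus there is $w$ with $ABw=AB\hat w$ and $R(w)\le3\tau$. The first condition in (9) gives $R(\hat w/K)\le3\tau$, so $B\hat w\in\mathcal S$. This proves (18).

Finally, $\operatorname{dist}(x,\mathcal S)^2\le\|x\|_2^2\le\gamma$. By (17) and (18),

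$$\mathbb E\|B\hat w-x\|_2^2\ge1-\frac pd-11\eta-2\gamma\eta\ge1-\frac pd-\varepsilon .$$

This completes the proof. □

### B. Proof of Theorem 2

Choose $0<\delta\le1/72$ so that $(1+20\sqrt\gamma\,\delta)^2\le1+\varepsilon/2$. Put $\Phi=\sqrt{d/n}\,AD$. Let $\mathcal E$ be the event that $\Phi$ has restricted isometry constant of order $2k$ at most $\delta$.

For a fixed unit vector $a$, Lemma 1(a) and Gaussian concentration show that $\|\Phi a\|_2$ concentrates around $1$, with failure probability exponentially small in $m$. The covering argument of [23] then gives $\mathbb P(\mathcal E^c)\le e^{-2c'm}$ for some $c'=c'(\gamma,\delta)>0$, provided $C$ is large. By Markov's inequality, outside a set of frames of probability $e^{-c'm}$ we have $\mathbb P(\mathcal E^c\mid D)\le e^{-c'm}$. Fix such a frame.

Let $S$ index the columns kept in $B$, and let $v_S$ be $v$ with its other entries set to zero. Extend $\hat w$ by zeros and put $\Delta=\hat w-v_S$. Comparing $\hat w$ with $v_S$ in (6) yields

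$$\tfrac12\|\Phi\Delta\|_2^2\le\langle\Phi\Delta,\Phi v_{S^c}\rangle+\lambda\big(2\sqrt k\|\Delta\|_2-\|\Delta\|_1\big).\tag{19}$$

Split $\Delta$ into blocks of $k$ entries in order of decreasing magnitude. The Euclidean norms of the blocks sum to at most $H=\|\Delta\|_2+\|\Delta\|_1/\sqrt k$. On $\mathcal E$, therefore,

$$|\langle\Phi\Delta,\Phi v_{S^c}\rangle|\le\delta H,\qquad\|\Phi\Delta\|_2^2\ge\|\Delta\|_2^2-\delta H^2.$$

Substituting the first bound into (19) gives

$$\tfrac12\|\Phi\Delta\|_2^2\le5\delta\|\Delta\|_2-\delta\|\Delta\|_1/\sqrt k .$$

It follows in turn that $H\le6\|\Delta\|_2$, that $\|\Phi\Delta\|_2^2\ge\frac12\|\Delta\|_2^2$, and that $\|\Delta\|_2\le20\delta$. Hence, on $\mathcal E$,

$$\|B\hat w-x\|_2\le\sqrt{d/n}\,\|Dv_{S^c}\|_2+20\sqrt\gamma\,\delta .$$

By the choice of $S$,

$$\frac dn\,\mathbb E\|Dv_{S^c}\|_2^2=\frac1n\sum_{i\notin S}\|D_i\|_2^2\le1-\frac pd .$$

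By Minkowski's inequality, $\mathcal E$ contributes at most $1-p/d+\varepsilon/2$ to the mean squared error.

Off $\mathcal E$, use $\lambda\|\hat w\|_1\le\|y\|_2^2/2$, which gives

$$\|B\hat w-x\|_2\le\sqrt\gamma\Big(1+\frac{\sqrt k\,\|y\|_2^2}{4\delta}\Big).$$

Since $\mathbb E\|y\|_2^8\le105\gamma^4$, the Cauchy–Schwarz inequality bounds the contribution of $\mathcal E^c$ by $C'(\gamma,\delta)\,ke^{-c'm/2}$. This is at most $\varepsilon/2$ when $C$ is large. □

### C. Proof of Theorem 3

Let $\omega_j$ be the nonzero rows of $\Omega$, and put $s=\sum_j\|\omega_j\|_2$. Tightness gives

$$\sum_i\|\Omega D_i\|_1=\sum_j\|D^\top\omega_j\|_1\ge s .$$

Thus some column $D_{i_0}$ satisfies $\|\Omega D_{i_0}\|_1\ge s/d$. Also $\|D_{i_0}\|_2\le1$.

Each $\omega_j$ is orthogonal to at most $n-1$ columns. By averaging over independent uniform indices, we can find $i_1,\dots,i_{k-1}$ such that the rows orthogonal to all of $D_{i_1},\dots,D_{i_{k-1}}$ have norms summing to at most $(n/d)^{k-1}s$.

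Let $x=D_{i_0}+\sum_{l\ge1}t_lD_{i_l}$, where the $t_l$ are small and avoid finitely many hyperplanes. Then

$$\frac{\|\Omega x\|_1}{\|x\|_2}\ge\frac s{2d},\qquad\sum_{j:\,\omega_j\perp x}\|\omega_j\|_2\le(n/d)^{k-1}s .$$

The vector $b=\sum_j\operatorname{sign}(\langle\omega_j,x\rangle)\,\omega_j$ satisfies $\langle b,x\rangle=\|\Omega x\|_1$, so $\|b\|_2\ge s/(2d)$.

Choose $\zeta$ uniformly from the unit sphere of $\ker A$. If $x$ is a minimizer, the directional derivatives along $\pm\zeta$ are nonnegative. Hence

$$|\langle b,\zeta\rangle|\le\sum_{j:\,\omega_j\perp x}|\langle\omega_j,\zeta\rangle|\le2d\,(n/d)^{k-1}\|b\|_2 .$$

By rotation invariance, $\zeta$ is uniform on the unit sphere of $\mathbb R^n$. Therefore $\mathbb P\{|\langle b,\zeta\rangle|\le t\|b\|_2\}\le t\sqrt n$, and the result follows. □

## V. Conclusion

For random tight frames of bounded redundancy and Gaussian measurements with $k\log(ed/k)\ll m\ll n$, the best type I ridge program in $p$ variables has relative error $1-p/d+o(1)$. In particular, an analysis operator fixed before the measurements can do no better than one basis selected from the frame.

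The theorem does not cover penalties adapted to $A$ or bounded penalties such as $\ell_0$. We have not determined the optimal error when $m/n$ is a constant that is not small. It also remains open to prove the floor $1-p/d$ for an explicit family of frames.

## Appendix A. Proof of Lemma 3

Let $\Sigma$ attain the minimum in (7). Put $G=\Sigma^{1/2}$ and $a_j=\|G\omega_j\|_2$. Let $u_j=G\omega_j/a_j$ if $a_j>0$, and $u_j=0$ otherwise. Then

$$R(G\xi)=\sum_j\psi_j(a_j\langle u_j,\xi\rangle),\qquad\sum_j\psi_j(a_j)=\tau .$$

There is an $h$-dimensional subspace $E\subset\mathbb R^p$ on which $\|BG\xi\|_2\ge\sigma\|\xi\|_2$.

*Type I.* The growth condition gives $\psi_j(at)\le(1+t^2)\psi_j(a)$. Hence

$$R(G\xi)\le\tau+\xi^\top M\xi,\qquad M=\sum_j\psi_j(a_j)u_ju_j^\top,\qquad\operatorname{tr}M=\tau .$$

The compression of $M$ to $E$ has at most $h/2$ eigenvalues above $2\tau/h$. So there is a subspace $E'\subset E$ of dimension at least $h/2$ such that $R(G\xi)\le3\tau$ for all $\xi\in E'$ with $\|\xi\|_2^2\le h$.

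Let $T$ be the centered ball of radius $\sigma\sqrt h$ in $BGE'$. Then $T\subset\mathcal K$, and

$$\operatorname{gw}(T)\ge\sigma\sqrt h\cdot\tfrac12\sqrt{h/2}\ge\sigma h/8 .$$

*Type II.* For $z\in W=BGE$, let $\xi(z)\in E$ be its preimage. The map $\xi(\cdot)$ is linear and has norm at most $1/\sigma$. Put

$$T=\Big\{z\in W:\ \max_j|\langle u_j,\xi(z)\rangle|\le1,\ \ \|z\|_2\le2\sigma\sqrt h/\Lambda\Big\}.$$

Each $\psi_j$ increases on $[0,\infty)$, so $T\subset\mathcal K$.

Let $g$ be standard Gaussian in $W$ and put $z=\sigma g/\Lambda$. The first constraint fails with probability at most $2Ne^{-\Lambda^2/2}=1/4$. The second fails with probability at most $1/4$ by Markov's inequality. Moreover, $\|g\|_2^2<h/2$ has probability at most $8/h\le1/4$ by Chebyshev's inequality.

Thus, with probability at least $1/4$, we have $z\in T$ and $\langle g,z\rangle\ge\sigma h/(2\Lambda)$. Since $0\in T$, it follows that $\operatorname{gw}(T)\ge\sigma h/(8\Lambda)$. □

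## Appendix B. Proof of Lemma 4

Both types satisfy, for $a>0$ and $|t|\ge2$,

$$a\psi_j'(a)\ge q\,\psi_j(a),\qquad a\psi_j'(a)\,|t|^q\le2\psi_j(at).\tag{20}$$

For type I, use $a\psi_j'(a)\le2\psi_j(a)$ and $\psi_j(at)\ge|t|^q\psi_j(a)$. For type II, convexity gives $a\psi_j'(a)\ge\psi_j(a)$ and $\psi_j(at)\ge(|t|-1)a\psi_j'(a)$.

*Step 1: Lewis position.* Let $\Sigma$ maximize $\det\Sigma$ subject to $F(\Sigma)\le\tau/2$. Then $\Sigma$ is positive definite and $F(\Sigma)=\tau/2$. Put $G=\Sigma^{1/2}$, $a_j=\|G\omega_j\|_2$ and $u_j=G\omega_j/a_j$. Since $F(\Sigma)<\tau$, definition (7) implies

$$s_h(BG)<\sigma.\tag{21}$$

By the Lagrange multiplier rule, $\Sigma^{-1}$ is proportional to $\sum_j\psi_j'(a_j)a_j^{-1}\omega_j\omega_j^\top$. Multiplying by $G$ on both sides and taking traces gives

$$\sum_j\pi_ju_ju_j^\top=\frac1pI_p,\qquad\pi_j=\frac{a_j\psi_j'(a_j)}{\sum_la_l\psi_l'(a_l)}.\tag{22}$$

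Write $Z=BG\Xi$, where each column of $\Xi\in\mathbb R^{p\times d}$ satisfies $R(G\Xi_i)\le3\tau$. Let $\chi(t)=|t|^q\,\mathbf 1_{\{|t|\ge2\}}$. By (20), for every $i$,

$$\sum_j\pi_j\,\chi(\langle u_j,\Xi_i\rangle)\le\frac{2R(G\Xi_i)}{q\tau/2}\le\frac{12}q.\tag{23}$$

*Step 2: sampling.* Let $U\in\mathbb R^{L\times p}$ have independent rows, each equal to $u_j^\top$ with probability $\pi_j$. Put

$$\Gamma=\frac pLU^\top U,\qquad V=U\Xi .$$

By (22), the mean of $\|\Gamma-I_p\|_F^2$ is at most $p^2/L$. By this bound, (23) and Markov's inequality, some realization satisfies both

$$\|\Gamma-I_p\|_F^2\le\frac{3p^2}L,\qquad\sum_{l,i}\chi(V_{li})\le\frac{36Ld}q.\tag{24}$$

Fix this realization. At most $12p^2/L\le h$ eigenvalues of $\Gamma$ are smaller than $1/2$.

*Step 3: rounding.* Obtain $J$ by rounding each entry of $V/\beta$ toward zero. Since $\beta\ge2$, we have $|J_{li}|^q\le\beta^{-q}\chi(V_{li})$, so (8) follows from (24). Also $\|V-\beta J\|_F\le\beta\sqrt{Ld}$.

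The matrix $V$ has rank at most $p$, and $JP_J$ is a best approximation of $J$ of rank at most $p$. Hence $\|\beta J(I-P_J)\|_F\le\|\beta J-V\|_F$, and therefore

$$\|V(I-P_J)\|_F\le2\beta\sqrt{Ld}.$$

Put $Y=\Xi(I-P_J)$. Then

$$\operatorname{tr}(Y^\top\Gamma Y)=\frac pL\|V(I-P_J)\|_F^2\le4\beta^2pd .$$

Write $Y=Y'+Y''$, where $Y'$ is the projection of $Y$ onto the eigenspaces of $\Gamma$ with eigenvalue at least $1/2$. Then $\|Y'\|_F^2\le8\beta^2pd$ and $\operatorname{rank}Y''\le h$.

By (21), we can write $BG=M'+M''$ with $\|M'\|\le\sigma$ and $\operatorname{rank}M''\le h$. Consequently,

$$Z(I-P_J)=BGY=M'Y'+\big(M'Y''+M''Y\big).$$

The first term has squared Frobenius norm at most $8\sigma^2\beta^2pd$, and the second has rank at most $2h$. □
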